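# A SHORT PROOF OF ORACLE EFFICIENCY IN GENERALIZED ADDITIVE NONPARAMETRIC REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Linton (2000, *Econometric Theory* 16, 502–523): a two-step local likelihood estimator of an additive component is within $o_p(n^{-2/5})$ of the oracle estimator that knows the other components. We use his conditions, which call for an undersmoothed pilot with a linear expansion, and three that his proof uses tacitly: an interior point, a bounded density and components, and a kernel with positive second moment. A single expansion of the score gives an explicit error bound for all the bandwidths he allows. It also covers the Newton step version, provided this starts within $o_p(n^{-1/5})$ of the oracle in bandwidth-scaled coordinates, a requirement that cannot be weakened in general.

## 1. INTRODUCTION

Additivity lets a regression on many variables be estimated at the rate of a regression on one (Stone, 1986). Let $Y$ be a scalar, let $X$ have dimension $d\ge 2$, and suppose that $m(x)=E(Y|X=x)$ satisfies

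$$G\{m(x)\}=c+\sum_{\alpha=1}^d m_\alpha(x_\alpha),\qquad E\{m_\alpha(X_\alpha)\}=0, \tag{1}$$

for a known link $G$. An estimator of $m_1$ is called oracle efficient if it behaves, to first order, like one constructed with knowledge of $c,m_2,\dots,m_d$.

Linton and Härdle (1996) estimate the components of (1) by marginal integration. For the identity link, Linton (1997) and Kim, Linton, and Hengartner (1999) obtain oracle efficiency by smoothing once more after an integration pilot. Linton (2000) extends this to general links by putting the pilot into a local likelihood. His Theorem 2, which asserts oracle efficiency, is our subject.

Later work establishes oracle properties for other estimators. Horowitz and Mammen (2004) take a least squares Newton step from a series pilot, with exponential moment conditions and a bandwidth proportional to $n^{-1/5}$. Yu, Park, and Mammen (2008) use smooth backfitting. Liu, Yang, and Härdle (2013) and Liu, Härdle, and Zhang (2017) use spline pilots and a canonical link. These results do not contain Linton's theorem, and we know of no proof of it other than his.

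That proof first shows consistency of the local level, using a uniform law of large numbers from Gozalo and Linton (1995), and then of the local slope, using a second-order expansion of the criterion. It next invokes a sharp uniform rate for the pilot. The effect of the pilot on the score is divided into two sums, one treated by a conditioning lemma and the other as a degenerate $U$-statistic. The proof for the Newton step is omitted.

In this paper we simplify the argument in three ways.

1. We do not estimate the slope. Multiplied by the bandwidth, it tends to zero automatically, and comparing the criterion at two points gives the rate we need.
2. We need no uniform rate for the pilot. Uniform consistency and a mean square bound are enough, and one second moment calculation replaces both sums and the conditioning lemma.
3. We expand the score once, about the maximizer of the expected criterion. The smoothing bias then drops out, and the oracle, two-step, and Newton step estimators all solve the same linear equation up to a small error.

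The individual devices are familiar. Obtaining a rate by comparing criterion values is standard for $M$-estimators (van der Vaart, 1998, Chapter 5), and centering at a pseudo-true value is as in White (1982). The second moment calculation is that of Hoeffding (1948), used for kernel averages by Powell, Stock, and Stoker (1989). Isolating the own-observation and quadratic terms of a pilot is as in Cattaneo and Jansson (2018). That the pilot error averages out along the direction of interest is Linton's idea. Our contribution is the shorter route to his theorem, with the error bound that comes from it.

Section 2 defines the estimators and states the results, and Section 3 concludes. The conditions and proofs are in the Appendix. We write $\to_p$ for convergence in probability and $\Rightarrow$ for weak convergence. For a possibly random $R_n\ge0$, $O_p(R_n)$ denotes a quantity bounded by $R_n\,O_p(1)$ with probability tending to one.

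## 2. LINEAR EXPONENTIAL FAMILY CRITERIA

### 2.1. Infeasible Procedures

Fix the point $x_1$, and write $x=(x_1,x_{-1})$, $m_{-1}(x_{-1})=\sum_{\alpha\ge2}m_\alpha(x_\alpha)$, and $F=G^{-1}$. Let $p$ be the density of $X$ and let $\sigma^2(x)=\operatorname{var}(Y|X=x)$.

Take a linear exponential family with density $\exp\{A(m)+B(y)+C(m)y\}$ and mean $m$. The data need not come from this family. We use only the properties

$$A'(m)+mC'(m)=0,\qquad C'(m)>0 \tag{2}$$

(Gourieroux, Monfort, and Trognon, 1984, Properties 1 and 3). Put $q(y,z)=yC(F(z))+A(F(z))$. For a kernel $K$ and bandwidth $h=h_n$, the oracle criterion is

$$Q_n(\theta)=\frac1{nh}\sum_{i=1}^nK\!\left(\frac{X_{1i}-x_1}{h}\right)q\big(Y_i,\;c+m_{-1}(X_{-1,i})+\theta_0+\theta_1(X_{1i}-x_1)\big). \tag{3}$$

Let $\hat\theta$ be any measurable maximizer of $Q_n$ over a compact set $\Theta$, and let $\hat m_1(x_1)=\hat\theta_0$. Define $\theta^0=(m_1(x_1),m_1'(x_1))^T$, $H=\operatorname{diag}(1,h)$, $\mu_r=\int u^rK(u)\,du$, $\|K\|_2^2=\int K^2$, and

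$$i_1=\int C'(m(x))^2F'(G(m(x)))^2\sigma^2(x)p(x)\,dx_{-1},\qquad j_1=\int C'(m(x))F'(G(m(x)))^2p(x)\,dx_{-1}.$$

The oracle's limit law is a by-product of our argument.

**THEOREM 1.** *Let* (1) *and Assumption* A *hold. Suppose that either $\liminf nh^2>0$, as Assumption* B *implies, or $E(Y^4|X)$ is bounded. Then*

$$\hat m_1(x_1)-m_1(x_1)=\frac{h^2}{2}\mu_2m_1''(x_1)+\frac{\zeta_n}{\sqrt{nh}}+o_p(h^2),\qquad \zeta_n\Rightarrow N\!\left(0,\|K\|_2^2\,\frac{i_1}{j_1^2}\right).$$

**Remark 1.** This is Theorem 1 of Linton (2000) with two qualifications. We display the $o_p(h^2)$ remainder, which also appears in his proof and is negligible when $nh^5=O(1)$. We also add a condition for very small bandwidths, without which the statement is false.$^1$ Neither affects the main theorem. Closely related limit laws are in Fan, Heckman, and Wand (1995).

### 2.2. Feasible Procedures

Let $\tilde Q_n$ be (3) with a pilot $\tilde c+\tilde m_{-1}$ in place of $c+m_{-1}$. Following Linton, we suppose that the pilot error $\eta_i=\tilde c-c+\tilde m_{-1}(X_{-1,i})-m_{-1}(X_{-1,i})$ has the form

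$$\eta_i=\frac1n\sum_{j=1}^nW_{ij}\varepsilon_j+\delta_{ni},\qquad W_{ij}=\sum_{\alpha=2}^d\frac1g\,\bar K\!\left(\frac{X_{\alpha i}-X_{\alpha j}}{g}\right)w_\alpha(X_i,X_j), \tag{4}$$

where $\varepsilon_j=Y_j-m(X_j)$, $\bar K$ is a kernel, $g=g_n$ is a bandwidth, and the $w_\alpha$ are fixed functions.

Let $\hat\theta^*$ be any measurable maximizer$^2$ of $\tilde Q_n$ over $\Theta$. Given a starting value $\tilde\theta$, let

$$\hat\theta^{**}=\tilde\theta-\{\nabla^2\tilde Q_n(\tilde\theta)\}^{-1}\nabla\tilde Q_n(\tilde\theta).$$

The feasible estimators are $\hat m_1^*(x_1)=\hat\theta_0^*$ and $\hat m_1^{**}(x_1)=\hat\theta_0^{**}$. Define

$$\rho_n=\frac1{\sqrt n}+\frac1{ng}+\max_i|\delta_{ni}|,\qquad e_n=|H(\tilde\theta-\hat\theta)|.$$

Assumption B makes $\rho_n=o_p(n^{-2/5})$. The main result is the following.

**THEOREM 2.** *Let* (1), (4), *and Assumptions* A *and* B *hold. Then*

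$$\hat m_1^*(x_1)-\hat m_1(x_1)=O_p(\rho_n)=o_p(n^{-2/5}).$$

*If $e_n\to_p0$, then*

$$\hat m_1^{**}(x_1)-\hat m_1(x_1)=O_p(\rho_n+e_n^2),$$

*which is $o_p(n^{-2/5})$ when $e_n=o_p(n^{-1/5})$.*

**Remark 2.** Linton states no condition on $\tilde\theta$, but one is needed, as in other one-step methods (Fan and Chen, 1999). Ours is the weakest possible in the following sense. For the Poisson criterion with logarithmic link and $nh^3\to\infty$, a start with $e_n\to_p0$ gives an error of $o_p(n^{-2/5})$ only if $e_n=o_p(n^{-1/5})$. This is shown at the end of the Appendix.

The condition is mild. Since $H(\hat\theta-\theta^0)=O_p(h^2+(nh)^{-1/2})$, it is equivalent to $H(\tilde\theta-\theta^0)=o_p(n^{-1/5})$ whenever $nh^{10}\to0$. For $h=O(n^{-1/5})$, a level accurate to $o_p(n^{-1/5})$ and any consistent slope will do.

**Remark 3.** The original argument leaves a remainder $o_p(h^2+(nh)^{-1/2})$, and so yields the stated conclusion for $h$ of exact order $n^{-1/5}$, the case Linton has in view. It also needs $\log n/(ng)=o(n^{-2/5})$, which is slightly more than he assumes. Our proof has neither restriction.

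## 3. CONCLUDING REMARKS

The pilot enters the proof only through the three bounds of Lemma 1 in the Appendix, so Theorem 2 extends to any pilot that satisfies them. The criterion need not be concave, the kernel may take negative values, and the estimated slope may lie on the boundary of its range. Our results are pointwise in $x_1$. We have not considered the extension to moment conditions that Linton states without proof as his Theorem 3.

## NOTES

1. Take least squares with the identity link, $K\ge0$, $m\equiv0$, and $X$ uniform on the unit cube. With $a=|X_1-x_1|^{-1/4}$, let $Y=\pm a$ with conditional probability $1/(2a^2)$ each, and let $Y=0$ otherwise. Then $\sigma^2\equiv1$ and $EY^4<\infty$. For $h=n^{-3/4}$, the expected number of nonzero responses in the kernel window is $O(nh^{3/2})\to0$. Hence $\hat m_1(x_1)=0$ with probability tending to one, although $i_1>0$.

2. The word "minimize" at this point in Linton (2000) is evidently a misprint.

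## APPENDIX

Primes on $q$ denote derivatives in $z$, and $L=C\circ F$. The symbol $\lesssim$ means "at most a constant multiple of," with a constant free of $n$ and of observation indices.

**Assumption A.**

1. The pairs $V_i=(X_i,Y_i)$ are independent and identically distributed, $X$ has compact support, and $EY^4<\infty$.
2. The functions $p,m_1,\dots,m_d$ are bounded, and $m_1$ is twice continuously differentiable near $x_1$. Also, $\int p(x_1,x_{-1})\,dx_{-1}>0$ and $\int|p(t,x_{-1})-p(x_1,x_{-1})|\,dx_{-1}=O(|t-x_1|)$ as $t\to x_1$.
3. The function $\sigma^2$ is Lipschitz.
4. The functions $A$, $C$, $G$, and $F$ are twice continuously differentiable, with $F$ defined on $\mathbb R$, and $G$ is strictly monotone.
5. The kernel $K$ is continuous and even, has bounded support, and has $\mu_0=1$ and $\mu_2>0$.
6. $h\to0$ and $nh\to\infty$.
7. The set $\Theta=\Theta_0\times\Theta_1$ is compact and has $\theta^0$ in its interior.

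**Assumption B.**

1. The functions $\bar K$ and $w_\alpha$ are bounded, and $\bar K$ has bounded support.
2. $g=O(h)$, $nhg\to\infty$, and $n^3g^5\to\infty$.
3. $\max_i|\delta_{ni}|=o_p(n^{-2/5})$.
4. The functions $A$, $C$, and $F$ are three times continuously differentiable.

These are Linton's conditions, weakened in places, with three tacit requirements made explicit. He uses the boundedness in A2 for dominated convergence and after his equation (A.6). He uses that $x_1$ is interior in his (A.1), and the last part of our A2 is what we need of his differentiability condition at such a point. He uses $\mu_2>0$ for definiteness of the Hessian in his (A.7).

**Notation.** Let

$$u_i=\frac{X_{1i}-x_1}{h},\qquad v_i=(1,u_i)^T,\qquad k_i=\frac{K(u_i)}{h},\qquad \Gamma_i=|k_i|(1+|Y_i|),$$

$$Z_i=G(m(X_i)),\qquad \bar Z_i=c+m_{-1}(X_{-1,i})+m_1(x_1)+m_1'(x_1)hu_i .$$

We write $\mathbb P_n$ for the average over $i$ and then drop the index. Terms with $k_i=0$ vanish. For the others, $u_i$ and $Z_i$ are bounded and, uniformly in $i$,

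$$Z_i-\bar Z_i=\tfrac12m_1''(x_1)h^2u_i^2+o(h^2). \tag{A.1}$$

In the coordinates $b=(b_0,b_1)^T=H(\theta-\theta^0)$, the criteria $Q_n$, $\tilde Q_n$, and $EQ_n$ become

$$f(b)=\mathbb P_n[k\,q(Y,\bar Z+v^Tb)],\qquad \tilde f(b)=\mathbb P_n[k\,q(Y,\bar Z+v^Tb+\eta)],\qquad \bar f(b)=Ef(b).$$

The parameter set becomes $\mathcal B_n=H(\Theta-\theta^0)$. It contains a disc about zero with radius proportional to $h$, and $|b_0|\lesssim1$ and $|b_1|\lesssim h$ on it. We denote the images of $\hat\theta,\hat\theta^*,\hat\theta^{**},\tilde\theta$ by $\hat b,\hat b^*,\hat b^{**},\tilde b$, and write $\partial_0=\partial/\partial b_0$.

We use three elementary facts. First, $F'$ never vanishes, because its inverse $G$ is differentiable. Hence (2) gives

$$q'(y,z)=\{y-F(z)\}L'(z),\qquad \lambda(z):=F'(z)L'(z)>0,\qquad E[q''(Y,Z)|X]=-\lambda(Z). \tag{A.2}$$

Second, if $\varphi$ is bounded and continuous in its first argument at $x_1$, then a change of variables and A2 give

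$$E[k\,u^r\varphi(X)]\to\mu_r\int\varphi(x)p(x)\,dx_{-1}. \tag{A.3}$$

The error is $O(h)$ if $\varphi$ is Lipschitz in that argument near $x_1$, uniformly in the others. Note that $\mu_1=\mu_3=0$.

Third, $m$, $\sigma^2$, and $p$ are bounded, so

$$E\Gamma\lesssim1,\qquad E\Gamma|\varepsilon|\lesssim1,\qquad E\Gamma^2\lesssim1/h. \tag{A.4}$$

By Chebyshev's inequality, an average of independent terms that are $\lesssim\Gamma_i$ in absolute value is therefore within $O_p((nh)^{-1/2})$ of its mean. This applies to $k_iq^{(l)}(Y_i,z)$ for bounded $z$, where $l\le2$, or $l\le3$ under B4.

**Proof of Theorem 1.** We begin with three properties that use only Assumption A and that also serve for Theorem 2. Let $\phi$ be $f$, or $\bar f$, or, provided $\max_i|\eta_i|\to_p0$, $\tilde f$. Let $b^\phi$ maximize $\phi$ over $\mathcal B_n$, and let $J=j_1\operatorname{diag}(1,\mu_2)$, which is positive definite.

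- **(P1)** $\nabla^2\phi(b)=-J+o_p(1)$, uniformly over any neighborhood shrinking to zero.
- **(P2)** $b^\phi\to_p0$, and $\partial_0\phi(b^\phi)=0$ with probability tending to one.
- **(P3)** $|b^\phi-a_n|=O_p(|\nabla\phi(a_n)|)$ for any nonrandom $a_n\in\mathcal B_n$ tending to zero.

Define $\Lambda(t)=\int q\big(m(x),G(m(x))+t\big)p(x)\,dx_{-1}$. By (A.2), $\Lambda'(t)$ has the sign of $-t$, and $\Lambda''(0)=-j_1$. For $l\in\{0,2\}$ and $r\in\{0,1,2\}$,

$$\mathbb P_n[k\,u^rq^{(l)}(Y,Z+t+\tau)]\to_p\mu_r\Lambda^{(l)}(t), \tag{A.5}$$

uniformly over bounded $t$ and over all $\tau_1,\dots,\tau_n$ with $\max_i|\tau_i|\le\epsilon_n$, for any $\epsilon_n\to0$. For fixed $t$ and $\tau=0$ this follows from (A.3) and (A.4). Moving each argument by at most $\epsilon$ changes the left side by $\lesssim\omega(\epsilon)\mathbb P_n\Gamma$, where $\omega$ is a common modulus of continuity of $C\circ F$, $A\circ F$, and their second derivatives on a compact interval. As $\mathbb P_n\Gamma=O_p(1)$, this disposes of $\tau$ and reduces $t$ to a finite grid. The same argument applies with $E$ in place of $\mathbb P_n$.

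Taking $l=2$ and $t=0$ in (A.5) gives (P1). Taking $l=r=0$ and $t=b_0$, and absorbing $b_1u_i=O(h)$ into $\tau_i$, gives $\sup_{\mathcal B_n}|\phi(b)-\Lambda(b_0)|\to_p0$. Because $\phi(b^\phi)\ge\phi(0)$ and $\Lambda$ decreases strictly away from zero, $b_0^\phi\to_p0$. Also $b_1^\phi=O(h)$. Since $\Theta$ is a product and $\theta^0_0$ is interior to $\Theta_0$, (P2) follows.

For (P3), let $D=b^\phi-a_n$. By Taylor's theorem and (P1), with probability tending to one,

$$0\le\phi(b^\phi)-\phi(a_n)\le|\nabla\phi(a_n)|\,|D|-\tfrac14D^TJD,$$

and so $|D|\lesssim|\nabla\phi(a_n)|$.

We turn to the limit law. By (A.1)–(A.4),

$$\begin{aligned}\nabla f(0)&=\mathbb P_n[kv\,\varepsilon L'(\bar Z)]+\mathbb P_n[kv\{F(Z)-F(\bar Z)\}L'(\bar Z)]\\&=\mathbb P_n[kv\,\varepsilon L'(\bar Z)]+\tfrac12h^2m_1''(x_1)j_1(\mu_2,0)^T+o_p(h^2).\end{aligned} \tag{A.6}$$

Thus (P3) gives $\hat b=O_p(h^2+(nh)^{-1/2})$. By (P2), the mean value theorem, and (P1),

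$$0=\partial_0f(\hat b)=\partial_0f(0)-j_1\hat b_0+o_p(|\hat b|).$$

It remains to consider $\sqrt{nh}\,\mathbb P_n[k\varepsilon L'(\bar Z)]$. This has mean zero, and its variance tends to $\|K\|_2^2i_1$ by the change of variables behind (A.3). The fourth moments of its summands add up to $\lesssim h^2n^{-1}E[k^4\varepsilon^4]$. This is $O(1/(nh))$ if $E(Y^4|X)$ is bounded, and in any case it is $\lesssim(nh^2)^{-1}E[\varepsilon^4\mathbf 1(k\neq0)]=o(1/(nh^2))$. Lyapunov's central limit theorem completes the proof. ∎

**Proof of Theorem 2.** Lemma 1, below, shows that $\max_i|\eta_i|\to_p0$, so (P1)–(P3) hold for $\tilde f$. Put $s_n=(nh)^{-1/2}+\rho_n$. Since $g=O(h)$,

$$(h+s_n)s_n=O_p(\rho_n). \tag{A.7}$$

*The center.* Let $\beta=\beta_n$ maximize $\bar f$ over $\mathcal B_n$. By (A.1) and (A.2), $\nabla\bar f(0)=O(h^2)$, so (P3) gives $\beta=O(h^2)$. Hence $\beta$ is eventually interior to $\mathcal B_n$, and $\nabla\bar f(\beta)=0$. By (A.4), $\nabla f(\beta)=O_p(s_n)$.

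Let $M=-\nabla^2f(\beta)$, which tends to $J$ in probability. Because $\bar Z+v^T\beta=Z+O(h^2)$, (A.2)–(A.4) show that its off-diagonal element is

$$M_{01}=E[k\,u\,\lambda(Z)]+O_p(h^2+(nh)^{-1/2})=O_p(h+s_n). \tag{A.8}$$

*The expansion.* For any random $b\to_p0$, expand $q'$ about $\bar Z_i+v_i^T\beta$ in the increment $v_i^T(b-\beta)+\eta_i$. All arguments are bounded with probability tending to one, so

$$\nabla\tilde f(b)=\nabla f(\beta)-M(b-\beta)+\mathbb P_n[kv\,q''(Y,\bar Z+v^T\beta)\,\eta]+O_p\big(|b-\beta|^2+\mathbb P_n[\Gamma\eta^2]\big).$$

Since $\beta$ is nonrandom, Lemma 1 shows that both terms involving $\eta$ are $O_p(\rho_n)$. Therefore

$$\nabla\tilde f(b)=\nabla f(\beta)-M(b-\beta)+O_p(\rho_n+|b-\beta|^2). \tag{A.9}$$

The same expansion holds for $\nabla f(b)$, on setting $\eta=0$.

*The two-step estimator.* At $b=\beta$, (A.9) gives $\nabla\tilde f(\beta)=O_p(s_n)$. By (P3), both $\hat b$ and $\hat b^*$ are then within $O_p(s_n)$ of $\beta$. By (P2), each makes the first coordinate of its own score vanish. The first row of (A.9), with (A.7) and (A.8), thus gives

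$$M_{00}(b_0-\beta_0)=\partial_0f(\beta)+O_p(\rho_n)\qquad\text{for } b=\hat b\text{ and for } b=\hat b^*. \tag{A.10}$$

Subtracting, and using $M_{00}\to_pj_1>0$, we obtain $\hat b_0^*-\hat b_0=O_p(\rho_n)$. This is the first assertion.

*The Newton step.* A Newton step commutes with an affine change of coordinates, so

$$\nabla\tilde f(\tilde b)+\nabla^2\tilde f(\tilde b)(\hat b^{**}-\tilde b)=0.$$

We have $\tilde b-\beta=O_p(e_n+s_n)$. By (A.9) and (P1), $\nabla\tilde f(\tilde b)$ and $\hat b^{**}-\tilde b$ are of the same order. The third derivatives of $\tilde f$ are $O_p(1)$ uniformly near zero, so Taylor's theorem and (A.7) give $\nabla\tilde f(\hat b^{**})=O_p(\rho_n+e_n^2)$. Now (A.9) reads

$$M(\hat b^{**}-\beta)=\nabla f(\beta)+O_p(\rho_n+e_n^2).$$

It follows that $\hat b^{**}-\beta=O_p(s_n+e_n^2)$. By (A.7) and (A.8), the first row is then (A.10) for $b=\hat b^{**}$, with error $O_p(\rho_n+e_n^2)$. Subtracting (A.10) for $\hat b$ gives the second assertion. ∎

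It remains to establish the bounds on the pilot.

**LEMMA 1.** *Let* (4) *and Assumptions* A *and* B *hold. Let $a_i=a_n(V_i)$ for nonrandom functions $a_n$ with $|a_i|\lesssim\Gamma_i$. Then*

$$\max_i|\eta_i|\to_p0,\qquad \mathbb P_n[\Gamma\eta^2]=O_p(\rho_n),\qquad \mathbb P_n[a\eta]=O_p(\rho_n).$$

**Proof of Lemma 1.** The weight $W_{ij}$ vanishes unless $|X_{\alpha i}-X_{\alpha j}|\lesssim g$ for some $\alpha\ne1$. The densities of $X_\alpha$ and $(X_1,X_\alpha)$ are bounded. Hence, for $i\ne j$,

$$|W_{ij}|\lesssim1/g,\qquad E\big(|W_{ij}|\varepsilon_j^2\,\big|\,V_i\big)\lesssim1,\qquad E\big(\Gamma_i|W_{ij}|\,\big|\,V_j\big)\lesssim1. \tag{A.11}$$

The last bound is where additivity is used: $\Gamma_i$ and $W_{ij}$ localize different coordinates of $X_i$.

Write $\eta_i=\xi_i+r_i$, where $\xi_i=n^{-1}\sum_{j\ne i}W_{ij}\varepsilon_j$ and $|r_i|\lesssim|\varepsilon_i|/(ng)+|\delta_{ni}|$. Because $E\varepsilon^4<\infty$, the event $\mathcal E_n=\{\max_j|\varepsilon_j|\le n^{1/4}\}$ has probability tending to one. By B2, $1/(ng)\lesssim n^{-2/5}$. Therefore $\max_i|r_i|\to_p0$, while $\mathbb P_n[\Gamma|r|]=O_p(\rho_n)$ by (A.4). It thus suffices to prove the three claims with $\xi$ in place of $\eta$.

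*The maximum.* On $\mathcal E_n$, $\xi_i$ equals the sum $\xi_i^\circ$ formed with $\varepsilon_j\mathbf 1(|\varepsilon_j|\le n^{1/4})$ in place of $\varepsilon_j$. Given $V_i$, the terms of $\xi_i^\circ$ are independent. By (A.11), each is $\lesssim n^{1/4}/(ng)\lesssim n^{-3/20}$ in absolute value, their total variance is $\lesssim n^{-2/5}$, and

$$|E(\xi_i^\circ|V_i)|\le n^{-1/4}E\big(|W_{ij}|\varepsilon_j^2\,\big|\,V_i\big)\lesssim n^{-1/4}.$$

Bernstein's inequality states that a sum $S$ of independent centered variables bounded by $R$ satisfies $\Pr(|S|>t)\le2\exp\{-t^2/(2\operatorname{var}S+2Rt/3)\}$ (van der Vaart and Wellner, 1996, Lemma 2.2.9). So for each $\epsilon>0$ there is $\kappa>0$ with $\Pr(|\xi_i^\circ|>\epsilon)\le2\exp(-\kappa n^{3/20})$ for large $n$. Summing over $i$ proves the first claim.

*The mean square.* Given $V_i$, the terms of $\xi_i$ are independent and centered, so (A.11) gives $E(\xi_i^2|V_i)\lesssim1/(ng)$. Hence $E\,\mathbb P_n[\Gamma\xi^2]\lesssim1/(ng)$.

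*The average.* We have $\mathbb P_n[a\xi]=n^{-2}\sum_{i\ne j}U_{ij}$ with $U_{ij}=a_iW_{ij}\varepsilon_j$. If $j\notin\{i',j'\}$, then $Y_j$ enters $U_{ij}U_{i'j'}$ only through the factor $\varepsilon_j$, and the product has mean zero. The same is true if $j'\notin\{i,j\}$. In the remaining products, either $j=j'$ and $i\ne i'$, or $\{i,j\}=\{i',j'\}$. Counting these and applying the Cauchy–Schwarz inequality to the latter, we get

$$E\{\mathbb P_n[a\xi]\}^2\le\frac1nE\big[\{E(U_{12}|V_2)\}^2\big]+\frac2{n^2}EU_{12}^2\lesssim\frac{E\varepsilon^2}{n}+\frac{E\Gamma^2}{n^2g}\lesssim\frac1n,$$

by (A.11), (A.4), and $nhg\to\infty$. ∎

**Proof of the claim in Remark 2.** Here $q(y,z)=yz-e^z$. When $nh^3\to\infty$, we have $\hat b^*=O_p(h^2+s_n)=o_p(h)$, so $\nabla\tilde f(\hat b^*)=0$ with probability tending to one. Put $\Delta=\hat b^*-\tilde b$ and $\pi_i=\exp(\bar Z_i+v_i^T\tilde b+\eta_i)$. Then, on that event,

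$$\hat b^{**}-\hat b^*=\{\mathbb P_n[k\pi vv^T]\}^{-1}\,\mathbb P_n\big[k\pi v\,(e^{v^T\Delta}-1-v^T\Delta)\big].$$

By (P1), $\mathbb P_n[k\pi vv^T]\to_pJ$, so the first coordinate is $\tfrac12(\Delta_0^2+\mu_2\Delta_1^2)\{1+o_p(1)\}$. Since $|\Delta|=e_n+O_p(s_n)$ and $s_n=o_p(n^{-1/5})$, this is $o_p(n^{-2/5})$ only if $e_n=o_p(n^{-1/5})$. The claim follows because $\hat b_0^*-\hat b_0=o_p(n^{-2/5})$. ∎
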